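# A Short Proof of the Regret Guarantee for a Multiarmed Bandit Demand Response Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Narayanaswamy, and Narahari (2014) introduced MAB-MDR, a mechanism that buys demand reduction from strategic consumers while learning how often they accept offers. We give a short, self-contained proof that it is individually rational, is dominant strategy incentive compatible, and has sublinear welfare regret. The regret proof consists of one product identity, used twice, and one tail integral. It needs no case analysis of the allocation and no conditioning on correct confidence intervals. The regret bound as originally printed is false in general, so we prove a corrected bound and give examples showing that corrections are needed. For $n$ clusters of bounded size, bounded nonnegative costs, and bounded shortages, a suitable tuning has expected regret $O(T^{2/3}(n\ln 2n)^{1/3})$ over $T$ slots. For this mechanism, that worst-case order is optimal when $T$ is large relative to $n$.

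## Introduction

When renewable supply falls short of its forecast, a distribution company can pay consumers to use less electricity. Choosing whom to pay requires two kinds of information. The cost of a reduction is private and has to be elicited, and the probability of accepting an offer has to be learned. The mechanism MAB-MDR of Jain, Narayanaswamy, and Narahari (2014), henceforth JNN, does both when the cost of the remaining shortage is quadratic.

JNN's main result is that MAB-MDR is truthful and individually rational and has regret $O(T^{2/3})$. Their regret proof conditions on the confidence intervals being correct, separates cases according to whether an offer is optimal, and runs a different chain of inequalities in each case. We instead bound the regret on every sample path by the width of an interval plus the distances by which the intervals miss. In this note, we

- prove both incentive properties from a single threshold identity.
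- prove the regret bound in a few lines, for the unchanged mechanism, with Hoeffding's inequality as the only outside result.
- obtain the rate $T^{2/3}$ for bounded instances by setting the confidence parameter to $1/n$. There is no factor $\ln T$, and JNN's factor for unequal cluster sizes disappears.
- show by examples where the printed bound fails, and that our logarithmic factor is necessary.

## Modeling Offers and Utilities

The model is that of JNN. Cluster $i\in\{1,\dots,n\}$ has $n_i\ge1$ consumers. They share a private cost per unit reduction $c_i\in[c_{min},c_{max}]$, where $c_{min}\ge 0$, and an unknown acceptance rate $\lambda_i$. The cluster submits a bid $\hat c_i\in[c_{min},c_{max}]$.

The shortages $e^1,\dots,e^T$ form an arbitrary fixed real sequence. In slot $t$ the company sees $e^t$ and makes an offer to at most one cluster. If the price covers their cost, the consumers of that cluster accept with probability $\lambda_i$ each, independently across consumers and slots. Let $a_i^t\in\{0,1\}$ indicate an offer to cluster $i$, and let $p_i^t$ be its price, with $p_i^t=0$ if $a_i^t=0$.

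| Notation | Meaning |
|---|---|
| $n_+,\ n_-$ | Largest and smallest cluster size |
| $x_i=n_i\lambda_i$ | Expected reduction from cluster $i$ |
| $b_i^t=2e^t-c_i$ | Value of the first unit of that reduction |
| $\tau$ | Number of exploration slots, a positive multiple of $n$ |
| $\mu\in(0,1]$ | Confidence parameter, with $\Lambda=\ln(2/\mu)$ |
| $w=\sqrt{nn_+\Lambda/(2\tau)}$ | Largest confidence radius for an $x_i$ |
| $M^t=\max(n_+,2e^t)$ | Scale of slot $t$ |

Table 1: Notation

**Definition 1** *A mechanism is dominant strategy incentive compatible (DSIC) if, whatever the other bids, the bid $\hat c_i=c_i$ maximizes $\sum_t(p_i^t-c_ia_i^t)$.*

**Definition 2** *A mechanism is individually rational (IR) if $p_i^t\ge\hat c_ia_i^t$ for all $i$, all $t$, and all bids.*

## Related Work on MAB Problems

Truthful mechanisms that explore first and then freeze their estimates are due to Babaioff, Sharma, and Slivkins (2009) and Devanur and Kakade (2009). Chen, Feng, and Zhao (2026) give a procurement version with finitely many contexts, threshold payments, and an outside option of score zero. Jain and Gujar (2020) study the selection of subsets of consumers for demand response. We know of no analysis of MAB-MDR itself other than that of JNN.

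The tools we use are standard. The incentive proof is the second price argument of Vickrey (1961). Comparing the scores of the selected and the optimal arm is the usual way to analyze optimistic rules; JNN use it, and Russo and Van Roy (2014) make it their starting point. Integrating the deviation beyond a confidence bound is a step we take from Bubeck and Liu (2013), who build on Audibert and Bubeck (2009). For linear rewards, Bubeck, Munos, and Stoltz (2008) already bound the error of uniform exploration with a logarithm of the number of arms and none of the horizon. Our contribution is the pathwise inequality of Lemma 1, which lets these tools handle the quadratic cost.

## Social Welfare Regret

Up to a constant, JNN define the welfare of an offer to cluster $i$ as $-(e^t-x_i)^2-c_ix_i$. Its gain over making no offer is therefore
$$F_i^t=x_i(b_i^t-x_i).$$
We represent "no offer" by an empty cluster $0$ with $x_0=b_0^t=F_0^t=0$. **Maxima and minima of gains and scores include this cluster.** If the mechanism selects $I$ in slot $t$, put
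$$r^t=\max_iF_i^t-F_I^t,\qquad \Delta^t=\max_iF_i^t-\min_iF_i^t,\qquad R=\sum_{t=1}^Tr^t .$$
Regret is measured under truthful bids. Clearly $r^t\le\Delta^t$.

Let $\epsilon=\sqrt{n\Lambda/(2\tau n_-)}$. Theorem 3 of JNN states that
$$\mathbb E[R]\le\sum_{t\le\tau}\Delta^t+\sum_{t>\tau}\big(2\mu\Delta^t+(1-2\mu)C^t\big),\qquad C^t=\epsilon\max(n_+^2+2e^t,\,2n_+^2).\tag{1}$$
Their corollary takes $\mu=1/T$ and states the rate $O(T^{2/3}(nn_+)^{1/3}(n_+/n_-)^{1/3})$, with $\Delta^t$ and $C^t/(\epsilon n_+)$ absorbed into the constant. Theorem 2 and Corollary 1 below are the corrected forms of these statements.

## MAB-MDR as a Scoring Auction

**Algorithm 1: MAB-MDR**

1. In slots $t\le\tau$, offer the price $c_{max}$ to clusters $1,\dots,n$ in rotation.
2. Let $\hat\lambda_i$ be the fraction of the $\tau n_i/n$ offers to consumers of cluster $i$ that were accepted. Set $y_i=n_i\hat\lambda_i$, $w_i=\sqrt{nn_i\Lambda/(2\tau)}$, and
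$$L_i=\max(y_i-w_i,0),\qquad U_i=\min(y_i+w_i,n_i),\qquad L_0=U_0=0.$$
3. In each slot $t>\tau$, select a cluster $i\in\{0,\dots,n\}$ with the largest score
$$G_i^t=U_i(2e^t-\hat c_i-L_i),\qquad G_0^t=0,$$
breaking ties against $0$. If $i\ne0$, offer it the price $\min(\theta_i^t,c_{max})$, where
$$\theta_i^t=2e^t-L_i-\frac1{U_i}\max_{j\ne i}G_j^t .$$

This is JNN's algorithm in different notation. Their confidence bounds are $L_i/n_i$ and $U_i/n_i$, and their index is $-G_i^t$. Since $U_i>0$ for $i\neq0$, their two sign tests are comparisons with $G_0^t$, and their two payment formulas both equal $\min(\theta_i^t,c_{max})$.

## Analysis of MAB-MDR

Theorem 1 gives the incentive properties. Lemma 1 bounds the regret of one slot on every sample path, and Theorem 2 takes expectations. We drop the superscript $t$ when the slot is fixed.

**Theorem 1** *MAB-MDR is IR and DSIC.*

**Proof:** Exploration ignores the bids and pays $c_{max}$. Hence it satisfies IR, and no bid affects the intervals. In a later slot, $\theta_i$ does not depend on $\hat c_i$, and
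$$G_i-\max_{j\ne i}G_j=U_i(\theta_i-\hat c_i).$$
So cluster $i$ wins if $\hat c_i<\theta_i$ and loses if $\hat c_i>\theta_i$. A winner is offered $\min(\theta_i,c_{max})\ge\hat c_i$, which gives IR. Every bid yields either $0$ or $\min(\theta_i,c_{max})-c_i$, and the bid $c_i$ yields the larger of the two. This holds in every slot, which gives DSIC. □

Let $\delta_i$ be the distance from $x_i$ to $[L_i,U_i]$, and write $z_+=\max(z,0)$. Then $\delta_0=0$. For $i\ne0$ we have $\delta_i=(|y_i-x_i|-w_i)_+$, because $x_i\in[0,n_i]$.

**Lemma 1** *In every slot $t>\tau$ and on every sample path,*
$$r^t\le M^t\Big(2w+\sum_{i=1}^n\delta_i\Big).$$

**Proof:** Let $I$ be the selected cluster and $J$ an optimal one, taking $J=0$ if $0$ is optimal. We may assume $I\ne J$. Apply the identity $ah-a'h'=h(a-a')+a'(h-h')$ twice:
$$G_I-F_I=(b_I-L_I)(U_I-x_I)+x_I(x_I-L_I)\ \le\ M(U_I-L_I+\delta_I),$$
$$F_J-G_J=(b_J-x_J)(x_J-U_J)+U_J(L_J-x_J)\ \le\ M\delta_J .$$
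To see the inequalities, note that the first factor of each of the four products lies in $[0,M]$. Indeed, $b_I\ge L_I$ and $b_J\ge x_J$ because $I$ and $J$ were chosen in competition with cluster $0$, while $b_i\le M$ and $x_i,U_i\le n_+$ for all $i$. The positive parts of the second factors sum to $U_I-L_I+\delta_I$ in the first line and to $\delta_J$ in the second. Now add the two lines, and use $G_J\le G_I$ and $U_I-L_I\le2w$. □

**Theorem 2** *Let $\tau\le T$ and $B^t=2wM^t$. Then*
$$\mathbb E[R]\le\sum_{t\le\tau}\Delta^t+\sum_{t>\tau}\Big(1+\frac{n\mu}{2\Lambda}\Big)B^t.\tag{2}$$
*If $n\mu\le1$, then also*
$$\mathbb E[R]\le\sum_{t\le\tau}\Delta^t+\sum_{t>\tau}\big(n\mu\Delta^t+(1-n\mu)B^t\big).\tag{3}$$

**Proof:** By Hoeffding (1963), the mean of $m$ independent $[0,1]$-valued variables deviates from its expectation by more than $u$ with probability at most $2\exp(-2mu^2)$. Hence, for $v\ge1$,
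$$\Pr(|y_i-x_i|>vw_i)\le2\exp(-\Lambda v^2)\le 2\exp(-\Lambda v).$$
Integrating over $v\ge1$ gives $\mathbb E[\delta_i]\le\mu w_i/\Lambda\le\mu w/\Lambda$, so Lemma 1 gives (2).

Taking $v=1$ shows that all $\delta_i$ vanish with probability at least $1-n\mu$. So $\mathbb E[r^t]\le(1-n\mu)\min(B^t,\Delta^t)+n\mu\Delta^t$ for $t>\tau$, which gives (3). □

**Corollary 1** *Suppose that $\mu\le1/n$ and that $\Delta^t,M^t\le K$ for all $t$. Let $A=T^{2/3}(nn_+\Lambda)^{1/3}$ and $\tau=n\lceil A/n\rceil$, exploring throughout if $\tau>T$. Then $\mathbb E[R]\le6KA$. In particular, $\mu=1/n$ gives*
$$\mathbb E[R]\le 6K\,T^{2/3}(nn_+\ln2n)^{1/3}.$$

**Proof:** Recall that $\Lambda\ge\ln2$. The number of exploration slots is at most $A+\min(T,n)\le A+T^{2/3}n^{1/3}\le3A$. Since $\tau\ge A$, we have $Tw\le A/\sqrt2$. By (2), the remaining slots cost at most $(2+1/\ln2)KTw\le3KA$. □

The constant $K$ can be chosen in terms of $n_+$, $c_{max}$, and $\max_t|e^t|$. For fixed $n$ and bounded instances, the regret is therefore $O(T^{2/3})$.

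**Note:** Bound (3) has the form of (1), with $n\mu$ in place of $2\mu$ and $B^t$ in place of $C^t$. Since $w=\epsilon\sqrt{n_+n_-}$, we have $B^t\le C^t$ whenever $2e^t\le n_+\sqrt{n_+/n_-}$.

If, in addition, $\mu\le1/2$ and $\Delta^t\ge(1+n/(4\Lambda))B^t$, then the summand of (2) is at most that of (1), with the coefficient $2\mu$ as printed. Under JNN's tuning, this last condition holds for large $T$ whenever $\Delta^t$ stays bounded away from zero.

## Examples and Lower Bounds

The proof above does not use this section. Its purpose is to show that the printed statements cannot be proved as they stand. All costs are zero in the examples.

**The shortage term.** Take two clusters with $n_1=1$, $\lambda_1=1$, and $\lambda_2=0$. Fix $\mu<1/2$ and $\tau<T$ with $\epsilon<1$, and take $n_2\ge\epsilon^{-2}$. Then $U_1=1$, $L_1>0$, $U_2\ge1$, and $L_2=0$ with certainty.

In an exploitation slot with $e^t\ge1$, the mechanism selects cluster 2, so $r^t=\Delta^t=2e^t-1$. As $e^t\to\infty$, the corresponding summand of (1) is only
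$$\big(2\mu+(1-2\mu)\epsilon+o(1)\big)\,2e^t .$$
So (1) fails for large shortages. The cause is a step in JNN's Lemma 2 that divides the shortage term by $n_+$.

**A family of identical clusters.** The remaining examples have $n_i=1$ and $\lambda_i=1/2$ for all $i$. Let $e^t=0$ for $t\le\tau$, and $2e^t=1/2-\gamma$ for $t>\tau$, where $0<\gamma\le1/2$. Put $s=\tau/n$.

Making no offer is always optimal, and we may take $K=1$. After exploration, the mechanism makes offers exactly when $\min_i\hat\lambda_i\le1/2-\gamma+\epsilon$. If this event has probability $q$, then
$$\mathbb E[R]=\frac\tau4+(T-\tau)\frac{q\gamma}2.\tag{4}$$

**The range of $\Delta^t$.** If cluster $0$ is left out of the definition of $\Delta^t$, then $\Delta^t=0$ in this family. For $T=\tau$, bound (1) would then be zero, although the regret is $\tau/4$.

**The coefficient $2\mu$.** Fix $\mu<1/2$ and $s$ with $\epsilon<1/8$, and let $\gamma=1/2$. Then $q\ge1-(1-2^{-s})^n$, so the expected regret of an exploitation slot tends to $1/4$ as $n\to\infty$. The summand of (1) stays at $\mu/2+2\epsilon(1-2\mu)<1/4$. Thus (1) also fails with zero shortage when there are many clusters.

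**Proposition 1** *For every $T$, $\tau\le T$, and $\mu$, some instance in this family has*
$$\mathbb E[R]\ge\tfrac18\min\{T,\ T^{2/3}(n\Lambda)^{1/3}\}.$$
*Moreover, fix $n\ge3$ and let $z_n$ be the upper $1/n$ quantile of the standard normal distribution. For all sufficiently large $T$ and every $\tau\le T$ and $\mu$, some instance in the family has*
$$\mathbb E[R]\ge\tfrac18\,T^{2/3}(nz_n^2/2)^{1/3}.$$

**Proof:** Suppose $q\ge1/2$. If $\tau\ge T/2$, then (4) is at least $T/8$. Otherwise it is at least $\tau/4+T\gamma/8\ge(\tau/4)^{1/3}(T\gamma/8)^{2/3}$. Hence
$$\mathbb E[R]\ge\tfrac18\min\{T,\ (2\tau\gamma^2T^2)^{1/3}\}.\tag{5}$$

For the first claim, take $\gamma=\min(\epsilon,1/2)$, so that $q\ge\Pr(\hat\lambda_1\le1/2)\ge1/2$. If $\gamma=1/2$, then (4) is at least $T/8$. Otherwise $2\tau\gamma^2=n\Lambda$, and (5) applies.

For the second claim, take $\gamma=z_n/(2\sqrt s)$. By the central limit theorem, as $s\to\infty$,
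$$\Pr\big(\min_i\hat\lambda_i\le1/2-\gamma\big)\to1-(1-1/n)^n>1/2 .$$
So there is $s_0=s_0(n)$ such that $\gamma\le1/2$ and $q\ge1/2$ whenever $s\ge s_0$. Then (5) applies with $2\tau\gamma^2=nz_n^2/2$. For $s<s_0$, take $\gamma=1/2$ instead. Then (4) is at least $2^{-s_0}T/4$, which exceeds the claimed bound for large $T$. □

The first claim shows that JNN's choice $\mu=1/T$ costs a factor $(\ln T)^{1/3}$ in the worst case, and this is why we take $\mu=1/n$. Since $z_n^2/2\sim\ln n$, the second shows that no tuning removes the factor $(\ln n)^{1/3}$. In these worst-case instances, the shortages depend on the tuning.

## Conclusion and Future Work

The regret of MAB-MDR in an exploitation slot is at most the scale of that slot times the sum of an interval width and the distances by which the intervals miss. This inequality and Hoeffding's bound give the corrected regret theorem and, for bounded instances, the $T^{2/3}$ rate that JNN announced.

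Our lower bounds concern this mechanism and clusters of size one. We have not determined the optimal dependence on cluster size. It would also be useful to find a pathwise inequality of the same kind for mechanisms that make offers to several clusters at once.
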